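# Single source unsplittable flows with lower capacities: no constant-factor approximation for the number of copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morell and Skutella (Math Program 192:477–496, 2022) proved that every single source flow $x$ in an acyclic digraph can be rounded to an unsplittable flow $y$ with $y_a\ge x_a-d_{\max}$ for all arcs $a$. They asked how many copies of the commodities are needed to obtain $y\ge x$, and gave a bound that is linear in the largest ratio $\alpha$ of a demand to a flow value. We show that the minimum number of copies is NP-hard to approximate within any constant factor. For all fixed $c$ and $\varepsilon>0$, it is strongly NP-hard to distinguish instances where two copies suffice from instances where $c$ copies cannot even achieve $y\ge\varepsilon x$. For arbitrary lower capacities in place of $x$, the same holds with one copy instead of two. The demands in these instances divide one another, and the number of distinct demands depends only on $c$. The proof rests on an example in which a random unsplittable flow meets each lower capacity with probability $1-\varepsilon$, although $c$ copies cannot meet all of them. It yields an integrality gap of $\Omega(\log^* n)$ for arbitrary lower capacities, where $n$ is the size of the instance. We complement these results with an $O((\log\log\alpha)^2)$-approximation algorithm.

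**Keywords** Network flow · Unsplittable flow · Covering · Integrality gap · Hardness of approximation

**Mathematics Subject Classification** 90C27 · 68Q17

## 1 Introduction

For single source unsplittable flows in acyclic digraphs, upper bounds and lower bounds admit the same additive rounding error, namely the largest demand. For upper bounds, there is also a constant multiplicative guarantee relative to the best unsplittable flow, whatever the demands are. We show that lower bounds have no such guarantee unless P = NP, even if every commodity may be routed a constant number of times.

### 1.1 Problem setting and notation

Throughout, $D=(V,A)$ is an acyclic digraph with source $s$. There are $k$ commodities, and commodity $i$ has a destination $t_i$ and a demand $d_i>0$. Parallel arcs and shared destinations are allowed. We write $d_{\max}$ for the largest demand and $q$ for the number of distinct demands. A flow *satisfies the demands* if it is a sum of $s$-$t_i$-flows of values $d_1,\dots,d_k$.

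We use the integrality of network flows (see, e.g., [1]) in the following form. It holds because an integral flow in an acyclic digraph decomposes into paths.

**Theorem 1** *Let $p$ be a sum of $s$-$t_i$-flows of integral values $b_i$. One can compute, for every $i$, a collection of $b_i$ paths from $s$ to $t_i$ such that every arc $a$ lies on at least $\lfloor p_a\rfloor$ of all these paths. The running time is polynomial if paths are listed with multiplicities.*

### 1.2 Lower capacities and copies of commodities

For a positive integer $c$, a *$c$-fold routing* consists of $s$-$t_i$-paths $P_{i,1},\dots,P_{i,c}$ for every commodity $i$. We identify it with its load vector
$$y_a=\sum_{(i,j):\,a\in P_{i,j}}d_i .$$
A 1-fold routing is an *unsplittable flow*.

An *instance* also specifies lower capacities $\ell\in\mathbb Q^A_{\ge0}$, where every arc with $\ell_a>0$ lies on some $s$-$t_i$-path. Let $\mathrm{opt}$ be the least $c$ for which some $c$-fold routing satisfies $y\ge\ell$. In a *flow instance*, $\ell=x$ is a flow that satisfies the demands. Let $\alpha\ge1$ be the least number such that $\alpha\ell_a\ge d_i$ whenever $\ell_a>0$ and $a$ lies on an $s$-$t_i$-path.

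A path never needs to contribute more than $\ell_a$ to arc $a$. Hence the following linear program bounds $\mathrm{opt}$ from below:
$$
\begin{aligned}
\min\ \varphi\quad\text{s.t.}\quad &p^i\text{ is an $s$-$t_i$-flow of value }\varphi &&\text{for } i=1,\dots,k,\\
&\textstyle\sum_i\min\{d_i,\ell_a\}\,p^i_a\ge\ell_a&&\text{for all }a\in A.
\end{aligned}\tag{1}
$$

### 1.3 Related literature

Single source unsplittable flows go back to Kleinberg [12]. Dinitz, Garg, and Goemans [9] showed how to round a flow $x$ to an unsplittable flow with $y_a\le x_a+d_{\max}$. Minimum congestion has a constant-factor approximation even for arbitrary demands and capacities [9,13,18].

Morell and Skutella proved the covering counterpart of the additive bound. They also raised the question of the number of copies, for flow instances [15, Sect. 3.2].

**Theorem 2** ([15, Theorem 3 and Corollary 3]) *For every flow $x$ satisfying the demands, some unsplittable flow $y$ has $y_a\ge x_a-d_{\max}$ for all $a\in A$. If $x$ is positive on all arcs, then the flow instance $\ell=x$ has $\mathrm{opt}\le\lceil1+\alpha\rceil$.*

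Traub, Vargas Koch, and Zenklusen [20] note that the first part can also be obtained by adjusting the algorithm of [9]. They show that it fails in digraphs with cycles. Further work has concentrated on simultaneous upper and lower bounds. An error of $d_{\max}$ on both sides is achievable in planar acyclic digraphs [20] but not in general [4], and an error of $O(\log k)\,d_{\max}$ is always achievable [14]. None of these bounds says anything about arcs whose lower capacity is below $d_{\max}$.

For lower capacities in acyclic digraphs, we are not aware of any earlier hardness factor above 2. That factor follows from Partition for the number of copies. For maximizing $\min_a y_a/\ell_a$, it follows from max-min allocation [5].

The closest work in spirit is by Chakrabarty, Grant, and Könemann [6]. They reduce capacitated covering problems to *priority* covering problems, in which a set covers only those elements for which it is large enough. When the sets are given segments of a line or of a rooted tree, constant factors are achievable [6,7]. Our hard instances are priority problems in which the paths can be chosen freely. On the packing side, Shepherd and Vetta [17] proved strong hardness results for maximizing the throughput of single sink unsplittable and priority flows.

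### 1.4 Contribution and outline

Suppose that a random unsplittable flow meets each lower capacity with probability at least $1/2$. If all demands are equal, then Theorem 1 gives $\mathrm{opt}\le2$. In Sect. 2 we show that no such bound exists in general, even for *divisible* demands, that is, demands that are totally ordered by divisibility. We denote the encoding length of an instance by $n$ and the iterated logarithm by $\log^*$.

**Theorem 3** *For every positive integer $c$ and every $\varepsilon\in(0,1)$, there is an instance with divisible demands such that*

1. *some random unsplittable flow $y$ satisfies $\Pr[y_a\ge\ell_a]\ge1-\varepsilon$ for every arc $a$, and*
2. *no $c$-fold routing satisfies $y\ge\varepsilon\ell$.*

*Moreover, there are arbitrarily large instances on which (1) has value at most 2 while $\mathrm{opt}=\Omega(\log^*n)$.*

In Sect. 3 we turn this example into our main result.

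**Theorem 4** *Fix a positive integer $c$ and $\varepsilon\in(0,1)$. The following problems are strongly NP-hard, even for divisible demands.*

1. *Distinguish instances with $\mathrm{opt}=1$ from instances where no $c$-fold routing satisfies $y\ge\varepsilon\ell$.*
2. *Among flow instances with $x$ positive on all arcs, distinguish those with $\mathrm{opt}\le2$ from those where no $c$-fold routing satisfies $y\ge\varepsilon x$.*

*The hard instances satisfy $\log^*q=O(c\log 2c)$ in the first case and $\log^*q=O(c^2\log 2c)$ in the second.*

Thus, unless P = NP, no polynomial-time algorithm can trade the additive error of Theorem 2 for a constant factor, a constant number of copies, or both. This holds even when an unsplittable flow without any error exists. The quantitative part gives the following bounds.

**Corollary 1** *Let $0<\gamma<1$. For every sufficiently large constant $q$, it is NP-hard to approximate $\mathrm{opt}$ within $(\log^*q)^\gamma$ on instances with at most $q$ distinct demands. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm has ratio $(\log^*n)^\gamma$. For $\gamma<1/2$, both statements hold for flow instances.*

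In Sect. 4 we show how far the factor $\lceil1+\alpha\rceil$ can be improved as an approximation ratio. We also show that the value 2 in Theorem 4(2) cannot be lowered to 1 unless P = NP.

**Theorem 5** *Let $\bar q=\min\{q,\,1+\log_2\alpha\}$. A routing with $y\ge\ell$ and at most $\big(12+4(1+\log_2\bar q)^2\big)\,\mathrm{opt}$ copies can be computed in polynomial time. For flow instances with $\mathrm{opt}=1$, such a routing with six copies can be computed in polynomial time.*

Section 5 lists open problems. Appendix A shows that, for a single copy and arbitrary lower capacities, it is also NP-hard to reduce the additive error to $(1-\varepsilon)d_{\max}$.

### 1.5 Preliminaries

Let $[m]=\{1,\dots,m\}$. Our constructions are easier to describe in the following language. A *deadline system* consists of

- a finite nonempty set $Z$ of *sites*, each with a *time* $\tau(z)\in[\tau_{\max}]$, where $\tau_{\max}$ is called the *horizon*;
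- directed *links* $(z,z')$, each with $\tau(z)<\tau(z')$;
- finitely many *agents* $g$, each with a start set $S_g\subseteq Z$ and a *deadline* $\tau_g\in[\tau_{\max}]$.

A *tour* of $g$ is either empty or a directed path along links that starts in $S_g$ and contains only sites of time at most $\tau_g$. A *$c$-plan* assigns $c$ tours to every agent. It is *complete* if every site is visited.

## 2 Lower capacities that are likely to be met but cannot all be met

### 2.1 From deadline systems to networks

We encode deadlines by widely spread demands. A commodity then contributes almost nothing to a site that lies after its deadline.

**Lemma 1** *Given a deadline system with at least one agent, a positive integer $c$, and a rational $\varepsilon\in(0,1)$, one can construct the following two instances.*

1. *An instance with one arc $a_z$ of positive lower capacity for each site $z$, and no other such arcs. Every 1-plan yields an unsplittable flow with $y_{a_z}\ge\ell_{a_z}$ for all visited sites $z$. Every $c$-fold routing with $y\ge\varepsilon\ell$ yields a complete $c$-plan.*
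2. *A flow instance with $x$ positive on all arcs. If there is a complete 1-plan, then $\mathrm{opt}\le2$. Every $c$-fold routing with $y\ge\varepsilon x$ yields a complete $c(c+1)$-plan.*

*Both have divisible demands and $q\le2\tau_{\max}+1$. All numbers are integers of value $(ck/\varepsilon)^{O(\tau_{\max})}$. For fixed $\varepsilon$, the time needed is polynomial in $c$, $\tau_{\max}$, and the size of the system.*

*Proof* Let $r=1$ for the first instance and $r=c+1$ for the second. The digraph has the source $s$, nodes $u_z,v_z$ for each site $z$, and a node $t_g$ for each agent $g$. Its arcs are

- $(s,u_z)$ and $r$ parallel arcs from $u_z$ to $v_z$, for each site $z$;
- $(v_{z'},u_z)$, for each link $(z,z')$;
- $(s,t_g)$ and all $(v_z,t_g)$ with $z\in S_g$, for each agent $g$.

Times decrease from site to site, so the digraph is acyclic. A tour of $g$, read backwards, gives an $s$-$t_g$-path, and the empty tour gives the arc $(s,t_g)$. Conversely, an $s$-$t_g$-path gives a tour of $g$: list its sites in reverse order and delete those of time greater than $\tau_g$.

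In both instances, $M$ is the least multiple of $r$ that exceeds $ckr/\varepsilon$. The number $k$ of commodities will not depend on $M$.

*First instance.* Agent $g$ becomes a commodity with destination $t_g$ and demand $M^{\tau_g}$. The arc $a_z=(u_z,v_z)$ gets lower capacity $M^{\tau(z)}$. If a tour of $g$ visits $z$, then $\tau_g\ge\tau(z)$, so the corresponding path alone meets this capacity.

Now let a $c$-fold routing satisfy $y\ge\varepsilon\ell$. Agents with $\tau_g<\tau(z)$ contribute at most $ckM^{\tau(z)-1}<\varepsilon M^{\tau(z)}$ to $a_z$. Hence $a_z$ lies on a path of an agent with $\tau_g\ge\tau(z)$, and the tour obtained from this path visits $z$.

*Second instance.* We define the commodities together with the flow $x$.

- Each agent $g$ has $r$ commodities with destination $t_g$ and demand $M^{\tau_g}$. In $x$ they use the arc $(s,t_g)$.
- Each site $z$ has a commodity with destination $v_z$ and demand $rM^{\tau(z)}$. In $x$ it uses $(s,u_z)$ and is then split evenly over the $r$ parallel arcs.
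- Each arc $a$ has a commodity of demand 1 whose destination is the head of $a$. In $x$ it uses a path that ends with $a$.

Suppose that there is a complete 1-plan. Route the first copy of each commodity as in $x$, except that a site commodity uses just one of its parallel arcs. It remains to supply $M^{\tau(z)}$ on the parallel arcs of each site $z$. For this purpose, route the second copy of the $j$th commodity of agent $g$ along the tour of $g$, always through the $j$th parallel arc. Route all other second copies arbitrarily. Then $y\ge x$.

Conversely, let a $c$-fold routing satisfy $y\ge\varepsilon x$, and fix a site $z$. Since $r>c$, one parallel arc $a$ of $z$ carries no copy of the commodity of $z$. The commodity of another site $z'$ can use $a$ only if $\tau(z')<\tau(z)$. Therefore site commodities, arc commodities, and agents with $\tau_g<\tau(z)$ together contribute at most
$$ckrM^{\tau(z)-1}<\varepsilon M^{\tau(z)}\le\varepsilon x_a$$
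to $y_a$. So $a$ lies on a path of an agent with $\tau_g\ge\tau(z)$. Every agent has $cr$ paths, and their tours form a complete $cr$-plan. □

### 2.2 A product construction

From now on, fix $c$ and let $N=4c$.

The idea is to take many copies of a system that has no complete $c$-plan and to run *lines* through them. New agents can serve a $1/N$ fraction of the lines. If there is a copy for every combination of lines, then some copy should receive no help at all. Taking all combinations is a standard device when paths are prescribed; see, e.g., [20, Fig. 1].

Here, however, an agent may change direction wherever a line meets a copy. We control this in two ways. Deadlines keep the old agents inside their copies. The new agents can only change from scarce lines to far more numerous ones, where they make little difference.

Let $G$ be a deadline system with horizon $\tau_{\max}$. Number its sites $1,\dots,h$ in nondecreasing order of time, and put $b=2h+1$. Let $W$ and $\Omega$ be finite nonempty sets such that $N$ divides $|\Omega|$. Let $\mathcal T$ be a nonempty set of maps $T\colon[h]\to W\times\Omega$. The system $G[\mathcal T]$ is defined as follows.

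**Sites.** A *block* is a pair $B=(T,\mu)$ with $T\in\mathcal T$ and $\mu\in[b]\times[b^2]\times\dots\times[b^h]$. It contains the sites $(B,z)$ for $z\in[h]$. We call $z$ the *position* of $(B,z)$.

**Lines.** For $z\in[h]$, $w\in W$, $\omega\in\Omega$, and $j\in[b^z]$, define the *line*
$$L(z,w,\omega,j)=\{((T,\mu),z): T(z)=(w,\omega),\ \mu_z=j\}.$$
It has position $z$ and *type* $(z,w)$, and it may be empty. There are $b^z|\Omega|$ lines of type $(z,w)$. Every site lies on exactly one line.

**Times.** Color the blocks greedily with colors $0,\dots,\chi-1$ so that blocks meeting a common line get different colors. If no line has more than $\Delta$ sites, then
$$\chi\le h\Delta. \tag{2}$$
A site $(B,z)$ in a block of color $i$ has time $i\tau_{\max}+\tau(z)$. The new horizon is $\chi\tau_{\max}$.

**Links.** Each block receives a copy of the links of $G$. In addition, the sites of each line are joined into a directed path in order of time.

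**Agents.** Each block of color $i$ receives a copy of the agents of $G$, with deadlines increased by $i\tau_{\max}$. These are the *local* agents. For each type $(z,w)$ there are also $b^z|\Omega|/N$ *global* agents. Their start set is the union of the lines of type $(z,w)$, and their deadline is the new horizon.

**Lemma 2** *The system $G[\mathcal T]$ has the following properties.*

1. *Let $X_{z,w}\subseteq\Omega$ be sets of size $|\Omega|/N$. With one tour each, the global agents can visit all sites $((T,\mu),z)$ for which $T(z)=(w,\omega)$ with $\omega\in X_{z,w}$.*
2. *Suppose that $G[\mathcal T]$ has a complete $c$-plan but $G$ has none. Then there are a set $W'\subseteq W$ with $|W'|\ge|W|/2$ and sets $F_{z,w}\subseteq\Omega$ with $|F_{z,w}|\ge|\Omega|/2$, for $z\in[h]$ and $w\in W'$, such that no $T\in\mathcal T$ satisfies*
$$T(z)\in\{(w,\omega):w\in W',\ \omega\in F_{z,w}\}\qquad\text{for all }z\in[h].\tag{3}$$

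*Proof* For the first part, there are exactly $b^z|\Omega|/N$ lines $L(z,w,\omega,j)$ of type $(z,w)$ with $\omega\in X_{z,w}$. Assign one to each global agent of this type.

For the second part, fix a complete $c$-plan. We establish three properties.

(P1) *A local agent stays in its block and uses only the links copied from $G$.*

Any other link leads to a block of larger color, and all times in that block exceed the agent's deadline.

(P2) *Every tour meets at most one line of each position. A global agent of type $(z',w')$ can meet a line of type $(z,w)$ only if $z'<z$ or $(z',w')=(z,w)$.*

Links within a block increase the position, and links of a line preserve it. So the sites of a given position are consecutive on a tour and belong to one line. A nonempty tour of an agent of type $(z',w')$ begins on a line of that type, which gives the second statement.

(P3) *For at least half of the elements $w\in W$, the following holds for every $z$: the global agents meet at most half of the lines of type $(z,w)$.*

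Fix $z$. The number of tours of global agents of positions less than $z$ is
$$c\,|W|\,\frac{|\Omega|}{N}\sum_{z'<z}b^{z'}\;\le\;\frac{|W|\,|\Omega|}{4}\cdot\frac{b^z}{b-1}\;=\;\frac{|W|}{2h}\cdot\frac{b^z|\Omega|}{4}.$$
Call $w$ *crowded at $z$* if these tours meet more than $b^z|\Omega|/4$ lines of type $(z,w)$. By (P2), at most $|W|/(2h)$ elements are crowded at $z$. Hence the set $W'$ of elements that are crowded at no position has size at least $|W|/2$. The only other global agents that can meet lines of type $(z,w)$ are those of type $(z,w)$. They meet at most $cb^z|\Omega|/N=b^z|\Omega|/4$ of them. This proves (P3) for all $w\in W'$.

For $w\in W'$, let $F_{z,w}$ consist of those $\omega$ for which some line $L(z,w,\omega,j)$ is met by no global agent. By (P3), $|F_{z,w}|\ge|\Omega|/2$.

Suppose that $T\in\mathcal T$ satisfies (3). For each $z$, write $T(z)=(w,\omega)$ and choose $\mu_z$ so that no global agent meets $L(z,w,\omega,\mu_z)$. Then no global agent visits the block $(T,\mu)$. By (P1), the local agents of this block visit all its sites, and their tours form a complete $c$-plan for $G$. This is a contradiction. □

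### 2.3 Iterating the product

Let $G_0$ have one site, horizon 1, and no agents. Let $G_{m+1}=G_m[\mathcal T]$, where $|W|=1$, $\Omega=[N]$, and $\mathcal T$ contains all maps. Let $\sigma_m$ be the maximum of $N$, the number of sites, the number of agents, and the horizon of $G_m$.

**Lemma 3** *For every $m\ge0$, the following statements hold.*

1. *$G_m$ has no complete $c$-plan.*
2. *Some random 1-plan for $G_m$ misses each site with probability at most $(1-1/N)^m$.*
3. *For any one block of $G_{m+1}$, the global agents of $G_{m+1}$ can visit all its sites with one tour each.*
4. *$\log^*\sigma_m=O(m+\log^*N)$.*

*Proof* We omit the single element of $W$ from the notation. Statements 1 and 2 are clear for $m=0$, and we proceed by induction.

Suppose that $G_{m+1}$ has a complete $c$-plan. Lemma 2(2) then gives $W'=W$ and nonempty sets $F_z$. Any map with $T(z)\in F_z$ for all $z$ belongs to $\mathcal T$ and satisfies (3), a contradiction.

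For statement 2, let the local agents of every block follow the random plan for $G_m$. Independently, apply Lemma 2(1) with uniformly random singletons $X_z$. A given site is missed by the local agents with probability at most $(1-1/N)^m$, and by the global agents with probability at most $1-1/N$.

For statement 3 and a block $(T,\mu)$, apply Lemma 2(1) with $X_z=\{T(z)\}$.

Finally, let $\sigma=\sigma_m\ge4$. The number $K$ of blocks of $G_{m+1}$ is at most $\sigma^\sigma(2\sigma+1)^{\sigma^2}$. The horizon and the numbers of sites, local agents, and global agents are each at most $\sigma K$. Hence $\sigma_{m+1}\le2\sigma K\le2^{\sigma^4}$, which gives statement 4. □

*Proof of Theorem 3* By decreasing $\varepsilon$, we may assume that it is rational. Choose $m\ge1$ with $(1-1/N)^m\le\varepsilon$ and apply Lemma 1(1) to $G_m$. The two properties follow from Lemma 3(2) and Lemma 3(1).

For $\varepsilon=1/2$ we can take $m=N$. Then $\log^*n=O(c)$ by Lemma 3(4), while $\mathrm{opt}>c$. Let $p^i_a$ be twice the probability that commodity $i$ uses arc $a$ in the random unsplittable flow. Then
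$$\sum_i\min\{d_i,\ell_a\}\,p^i_a\ge2\,\mathbb E[\min\{y_a,\ell_a\}]\ge\ell_a ,$$
so $p$ is a solution of (1) of value 2. □

## 3 Hardness of approximating the number of copies

We apply the product once more, now with a set $\mathcal T$ that encodes a Label Cover instance. Such an instance consists of a bipartite graph $(U\cup W,E)$ without isolated nodes, label sets $\Sigma$ for $U$ and $\Lambda$ for $W$, and maps $\pi_e\colon\Lambda\to\Sigma$ for $e\in E$. A labeling *satisfies* the edge $e=uw$ if $\pi_e$ maps the label of $w$ to the label of $u$.

The following standard result combines the PCP theorem [2], Feige's regular version of 3SAT [11], and parallel repetition [16].

**Theorem 6** *For every $\eta\in(0,1/2]$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log(1/\eta))}$ into a Label Cover instance with the following properties. All nodes of $W$ have the same degree. All degrees, $|\Lambda|$, and $|\Sigma|$ are at most $\eta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction of them.*

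We represent labels by long codes [3]. The use of biased long codes, and the decoding by maximal families of disjoint lists, follow the literature on hypergraph vertex cover [10].

### 3.1 Large sets determine short lists

We need a variant of Talagrand's one-sided concentration inequality for biased cubes [19, Sect. 2.3], which we prove by his induction method. For a family $\mathcal F$ of subsets of $\Lambda$, let $\mathbb P_\beta(\mathcal F)$ be the probability that a random set belongs to $\mathcal F$, when each element is included independently with probability $\beta$.

**Lemma 4** *Let $0<\beta<1$, and let $\mathcal F$ be a nonempty family of subsets of a finite set $\Lambda$. Put $\operatorname{dist}(R,\mathcal F)=\min_{Y\in\mathcal F}|R\setminus Y|$. If $R$ contains each element of $\Lambda$ independently with probability $p\le\beta/2$, then*
$$\mathbb E\big[2^{\operatorname{dist}(R,\mathcal F)}\big]\le1/\mathbb P_\beta(\mathcal F).$$

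*Proof* Closing $\mathcal F$ under subsets preserves distances and does not decrease $\mathbb P_\beta(\mathcal F)$. So assume that $\mathcal F$ is closed under subsets. We use induction on $|\Lambda|$, the case $\Lambda=\emptyset$ being trivial.

Fix $\lambda\in\Lambda$ and consider the following families on $\Lambda\setminus\{\lambda\}$:
$$\mathcal F_0=\{Y\in\mathcal F:\lambda\notin Y\},\qquad\mathcal F_1=\{Y\setminus\{\lambda\}:\lambda\in Y\in\mathcal F\}\subseteq\mathcal F_0 .$$
Let $\theta=\mathbb P_\beta(\mathcal F_0)>0$ and $\rho=\mathbb P_\beta(\mathcal F_1)/\theta\in[0,1]$. Then $\mathbb P_\beta(\mathcal F)=\theta\,(1-\beta(1-\rho))$.

If $\lambda\notin R$, the distance of $R$ from $\mathcal F$ is $\operatorname{dist}(R,\mathcal F_0)$. If $\lambda\in R$, it is at most $1+\operatorname{dist}(R\setminus\{\lambda\},\mathcal F_0)$. When $\rho>0$, it is then also at most $\operatorname{dist}(R\setminus\{\lambda\},\mathcal F_1)$. We have $\min\{2,1/\rho\}\le1+2(1-\rho)$, where $1/0=\infty$. By induction,
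$$\mathbb E\big[2^{\operatorname{dist}(R,\mathcal F)}\big]\le\frac{1-p+p\min\{2,1/\rho\}}{\theta}\le\frac{1+\beta(1-\rho)}{\theta}\le\frac1{\theta\,(1-\beta(1-\rho))}.\qquad\square$$

For the rest of this section, let $m=\lceil N\ln(2N)\rceil$, so that $(1-1/N)^m\le1/(2N)$. Let $Z$ be the set of sites of $G_m$ and $h=|Z|$.

Call $H\subseteq Z$ *sufficient* if some 1-plan for $G_m$ visits all sites of $Z\setminus H$. In other words, outside help on $H$ is enough for the agents of $G_m$ to finish the job. Supersets of sufficient sets are sufficient.

Let $\Omega=[N]^\Lambda$. For a tuple $f=(f_z)_{z\in Z}\in\Omega^Z$, define
$$\operatorname{bad}(f)=\big\{\lambda\in\Lambda:\ \{z\in Z:f_z(\lambda)=1\}\text{ is not sufficient}\big\}.$$
The point of the next lemma is that its bound does not depend on $|\Lambda|$.

**Lemma 5** *Let $F_z\subseteq\Omega$ with $|F_z|\ge|\Omega|/2$ for all $z\in Z$. Then some $f\in\prod_zF_z$ has $|\operatorname{bad}(f)|\le h$.*

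*Proof* Independently for each $\lambda\in\Lambda$, draw the random 1-plan of Lemma 3(2). The set $H_\lambda$ of sites that it misses is sufficient. For fixed $z$, the set $R_z=\{\lambda:z\in H_\lambda\}$ contains each label independently, with a common probability of at most $1/(2N)$.

The family $\mathcal F_z=\{\omega^{-1}(1):\omega\in F_z\}$ satisfies $\mathbb P_{1/N}(\mathcal F_z)\ge1/2$. Since $2^j\ge1+j$ for integers $j\ge0$, Lemma 4 gives $\mathbb E[\operatorname{dist}(R_z,\mathcal F_z)]\le1$. So there are an outcome and elements $f_z\in F_z$ with
$$\sum_{z\in Z}\big|R_z\setminus f_z^{-1}(1)\big|\le h .$$
If $\lambda$ lies in none of the sets $R_z\setminus f_z^{-1}(1)$, then $H_\lambda\subseteq\{z:f_z(\lambda)=1\}$, and hence $\lambda\notin\operatorname{bad}(f)$. □

### 3.2 The reduction

**Proposition 1** *Let $\sigma=\sigma_{m+1}$. A 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log\sigma)}2^{\sigma^{O(1)}}$ into a deadline system with horizon $2^{\sigma^{O(1)}}$. If the formula is satisfiable, the system has a complete 1-plan. Otherwise, it has no complete $c$-plan.*

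*Proof* Let $K$ be the number of blocks of $G_{m+1}$. To avoid confusion, we call them *cells*. Each cell is a copy of $G_m$, so the sites of $G_{m+1}$ are the pairs $(j,z)\in[K]\times Z$. Apply Theorem 6 with $\eta=1/(9K^3h^2)$.

Consider every choice of

- a node $u\in U$,
- edges $e_1=uw_1,\dots,e_K=uw_K$, not necessarily distinct, and
- tuples $f^1,\dots,f^K\in\Omega^Z$,

such that
$$\text{the sets }\pi_{e_j}(\operatorname{bad}(f^j)),\ j\in[K],\text{ are pairwise disjoint.}\tag{4}$$
For each such choice, put the map $T(j,z)=(w_j,f^j_z)$ into $\mathcal T$. This set is nonempty, because a tuple of all-one functions has no bad labels. The output is $G_{m+1}[\mathcal T]$.

*Size.* We have $Kh\le\sigma$. Hence the degrees and $|\Lambda|$ are $\sigma^{O(1)}$, and $|\Omega|=2^{\sigma^{O(1)}}$. A map $T$ that involves a given $w\in W$ arises from a neighbor $u$ of $w$. Counting the choices of $u$, the edges, the tuples, and $\mu$ shows that at most $2^{\sigma^{O(1)}}$ blocks involve $w$. This bounds the size of every line and, by (2), the horizon. It also bounds the total number of blocks by $|W|\,2^{\sigma^{O(1)}}$. The sufficient sets can be found by enumerating the at most $2^{\sigma^2}$ 1-plans for $G_m$. The bound on the running time follows.

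*Completeness.* Suppose that a labeling satisfies all edges, and let $\lambda_w$ be the label of $w\in W$. Apply Lemma 2(1) with
$$X_{(j,z),w}=\{\omega\in\Omega:\omega(\lambda_w)=1\}.$$
Consider a block that arises from $u$, $(e_j)$, and $(f^j)$. It is a copy of $G_{m+1}$, and none of its own agents has been used so far. In its $j$th cell, all sites $z$ with $f^j_z(\lambda_{w_j})=1$ are already visited. If $\lambda_{w_j}\notin\operatorname{bad}(f^j)$, these sites form a sufficient set, so the agents of the cell can visit the remaining ones.

If $\lambda_{w_j}\in\operatorname{bad}(f^j)$, then $\pi_{e_j}(\operatorname{bad}(f^j))$ contains the label of $u$. By (4), this happens for at most one $j$. By Lemma 3(3), the global agents of this copy of $G_{m+1}$ can visit that whole cell. We obtain a complete 1-plan.

*Soundness.* Suppose that there is a complete $c$-plan. Since $G_{m+1}$ has none, Lemma 2(2) provides $W'$ and sets $F_{(j,z),w}$. For $j\in[K]$ and $w\in W'$, Lemma 5 gives a tuple
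$$f^{j,w}\in\prod_{z\in Z}F_{(j,z),w}\qquad\text{with}\qquad|\operatorname{bad}(f^{j,w})|\le h .$$
Let the list $Q_w$ consist of $\bigcup_j\operatorname{bad}(f^{j,w})$ together with one arbitrary label. Then $1\le|Q_w|\le2Kh$.

Call an edge $uw$ *good* if $w\in W'$. All nodes of $W$ have the same degree, so at least half of the edges are good.

No node $u$ has $K$ good edges $e_j=uw_j$ for which the sets $\pi_{e_j}(Q_{w_j})$ are pairwise disjoint. Otherwise, the tuples $f^j=f^{j,w_j}$ would satisfy (4), and the resulting map $T\in\mathcal T$ would satisfy (3).

For each $u$ with a good edge, take a maximal family of good edges $e=uw$ whose sets $\pi_e(Q_w)$ are pairwise disjoint. Let $Q_u$ be the union of these sets. Then $|Q_u|\le2K^2h$. By maximality, $Q_u$ meets $\pi_e(Q_w)$ for every good edge $e=uw$.

Now label every node that has a list with an independent, uniformly random member of its list, and label the other nodes arbitrarily. Each good edge is satisfied with probability at least $1/(4K^3h^2)$. Hence some labeling satisfies a fraction of at least $1/(8K^3h^2)>\eta$ of all edges, and the formula is satisfiable. □

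*Proof of Theorem 4* We may again assume that $\varepsilon$ is rational. For the first part, combine Proposition 1 with Lemma 1(1). For the second, use Proposition 1 with $c(c+1)$ in place of $c$, followed by Lemma 1(2).

For fixed $c$, the reduction takes polynomial time and the horizon is constant. All numbers are therefore polynomially bounded. Finally, Lemma 3(4) gives $\log^*\sigma=O(c\log2c)$ in the first case and $\log^*\sigma=O(c^2\log2c)$ in the second, and $q\le2^{\sigma^{O(1)}}$. □

*Proof of Corollary 1* Take $\varepsilon=1/2$. For the first statement, let $c=\lceil2(\log^*q)^\gamma\rceil$. Then $c\log2c=o(\log^*q)$, and for $\gamma<1/2$ also $c^2\log2c=o(\log^*q)$. For large $q$, the instances of Theorem 4 thus have at most $q$ distinct demands. An algorithm with the stated ratio uses at most $c$ copies when $\mathrm{opt}\le2$, so it distinguishes the two cases.

For the second statement, let $c=\lceil3(\log^*\nu)^\gamma\rceil$. In the same way, $\log^*\sigma=o(\log^*\nu)$, so $\sigma\le\log\log\nu$ for large $\nu$. The reduction then takes time $\nu^{O(\log\log\nu)}$, and $\log^*n\le\log^*\nu+1$. Hence $2(\log^*n)^\gamma\le c$ for large $\nu$, and the algorithm again distinguishes the two cases. □

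## 4 Upper bounds on the number of copies

We group the demands by powers of two, as in [13], and treat the small and the large contributions to an arc separately, as in [6].

*Proof of Theorem 5* Solve (1). Let $c_0\le\mathrm{opt}$ be the least positive integer that is at least the optimal value, and take a solution $p$ of value $c_0$. Theorem 1 provides the following operation.

(R) *For a set $I$ of commodities and a positive integer $r$, route $rc_0$ copies of each commodity in $I$ so that every arc $a$ lies on at least $\lfloor r\sum_{i\in I}p^i_a\rfloor$ of the paths.*

Round all demands down to powers of two, and let $\delta_1<\delta_2<\cdots$ be the values that occur. Class $I_j$ consists of the commodities with $\delta_j\le d_i<2\delta_j$. Put $n_j(a)=\sum_{i\in I_j}p^i_a$ and $J=1+\lfloor\log_2\bar q\rfloor$. A *dyadic interval* is a set $\{i2^e+1,\dots,(i+1)2^e\}$ with integers $i\ge0$ and $0\le e<J$. The algorithm has two steps.

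(S1) Apply (R) with $r=12$ to every class.

(S2) For every dyadic interval, apply (R) with $r=4J$ to the union of the classes indexed by it.

Each index lies in $J$ dyadic intervals. So every commodity is routed $(12+4J^2)c_0$ times.

Let $a$ be an arc with $\ell_a>0$. By (1), at least one of the following inequalities holds:
$$\sum_{j:\,\delta_j<\ell_a}2\delta_j\,n_j(a)\ge\frac{\ell_a}2,\qquad\qquad\sum_{j:\,\delta_j\ge\ell_a}n_j(a)\ge\frac12 .$$

In the first case, (S1) puts a load of at least
$$\sum_{j:\,\delta_j<\ell_a}\delta_j\,(12\,n_j(a)-1)\ge3\ell_a-2\ell_a=\ell_a$$
on $a$. Here we use that the $\delta_j$ are distinct powers of two.

In the second case, only classes with $\ell_a\le\delta_j\le\alpha\ell_a$ contribute to the sum. Their indices form an interval of length at most $\bar q$. Its maximal dyadic subintervals partition it, and there are at most two of each length. One of these at most $2J$ subintervals has $\sum_jn_j(a)\ge1/(4J)$. Hence (S2) sends a commodity of demand at least $\ell_a$ through $a$. This proves the first statement.

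Now consider a flow instance with $\mathrm{opt}=1$, and let $y\ge x$ be unsplittable. Then $y-x$ is a nonnegative circulation in an acyclic digraph, so $y=x$. In particular, commodity $i$ uses no arc with $x_a<d_i$. Therefore (1) has a solution of value 1 with $p^i_a=0$ whenever $d_i>x_a$, and we can compute one. Apply (R) with $c_0=1$ and $r=6$ to every class. The load on $a$ is at least
$$\sum_{j:\,\delta_j\le x_a}\delta_j\,(6\,n_j(a)-1)\ge3x_a-2x_a=x_a.\qquad\square$$

## 5 Conclusion

We have ruled out every constant ratio, but we have not determined the exact order of growth. For $q$ distinct demands and arbitrary lower capacities, the best polynomial-time ratio lies between $(\log^*q)^{1-o(1)}$ and $O(\log^2q)$, unless P = NP.

Each product step needs numbers of lines that grow exponentially with the position, and we see no way to avoid this. The lower bound may therefore be close to the truth, as it is for asymmetric $k$-center, whose threshold is $\Theta(\log^*n)$ [8].

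**Question 1** Is $\mathrm{opt}$ always at most $O(\log^*n)\cdot\max\{1,\varphi^*\}$, where $\varphi^*$ is the value of (1)?

For flow instances, our exponent drops from 1 to $1/2$ because Lemma 1(2) turns $c$ copies into $c(c+1)$ tours. We do not know whether this loss is necessary.

Finally, our examples rely on lower capacities far below $d_{\max}$. They do not decide whether upper and lower bounds can be met simultaneously with additive error $O(d_{\max})$.

## A The additive error cannot be reduced in polynomial time

If some unsplittable flow satisfies $y\ge\ell$, one can compute a flow $x\ge\ell$ and round it with error $d_{\max}$ [15,20]. An elementary reduction shows that this is optimal.

**Proposition 2** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances with $\mathrm{opt}=1$ from instances where every unsplittable flow has an arc with $y_a\le\ell_a-(1-\varepsilon)d_{\max}$. This holds even for two distinct demands.*

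*Proof* Let $R=\lceil1/\varepsilon\rceil\ge2$, and take a 3SAT formula with exactly three literals per clause. For each clause, create a node and an arc from $s$ to it with lower capacity $3R(R-1)+R$.

For a variable with $p$ occurrences, create nodes $w_1,\dots,w_{2pR}$, called *slots*, and $2pR$ commodities. The $j$th commodity has its own destination, entered by arcs from $w_j$ and $w_{j+1}$, with indices taken cyclically. Its demand is $R$ for odd $j$ and $R-1$ for even $j$.

Every slot has exactly one incoming arc, of lower capacity $R-1$. For each positive occurrence of the variable, $R$ odd slots receive this arc from the node of the clause. For each negative occurrence, $R$ even slots do. Different occurrences use different slots, and the remaining slots receive their arc from $s$. All other lower capacities are zero.

Every slot of a variable is used if and only if its commodities are matched perfectly to its slots. There are two such matchings. In the first, which we read as *true*, commodity $j$ uses $w_j$, and the odd slots carry demand $R$. In the second, *false*, it uses $w_{j+1}$, and the even slots carry demand $R$. Under such matchings, the arc of a clause with $i$ true literals has load $3R(R-1)+iR$.

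A satisfying assignment thus gives $y\ge\ell$. If the formula is unsatisfiable, every unsplittable flow leaves a slot unused or falls short by $R$ on the arc of some clause. In both cases, some arc falls short by at least $R-1\ge(1-\varepsilon)d_{\max}$. □
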